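\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{P}_{\mathrm{reg}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\erm}{\widehat\theta_n}
\newcommand{\lrn}{\widetilde\theta_n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Improving on Empirical Risk Minimization for Every Distribution\\ in Smooth Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

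\begin{document}
\maketitle

\begin{abstract}
We determine whether, and by how much, a learner with no knowledge of the data-generating distribution can have a smaller expected out-of-sample loss than empirical risk minimization (ERM) for every distribution.
For any smooth convex loss on a compact sample space, in any dimension, a single closed-form correction of ERM is strictly better at each nondegenerate distribution once the sample size $n$ is large.
The best order of an improvement that holds at every such distribution is exactly $n^{-2}$.
Our main theorem describes all locally uniform improvements of this order: some learner gains $c(P)/n^2$ if and only if the function $c$ satisfies a Hardy-type inequality on the space of distributions, and plug-in adjustments of ERM attain every such gain.
We work out the consequences for logistic regression with discrete features, for mean estimation, and for the entmax losses.
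In every dimension, a positive $c$ exists for some losses and fails to exist for others.
\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM), also called sample average approximation, is the default method for learning from data.
Many alternatives have been designed to perform better out of sample, including shrinkage \citep{james1961,muandet2016}, variance regularization \citep{duchi2019}, and distributionally robust or optimistic optimization \citep{esfahani2018,anderson2022,gotoh2021}.

All of these methods address a problem of the form
\[\min_{\theta\in\R^d} R_P(\theta),\qquad R_P(\theta)=\E_{Z\sim P}\left[\ell(\theta,Z)\right],\]
where $\ell$ is a known loss and the distribution $P$ is seen only through $n$ independent observations.
For a smooth convex loss, the excess risk of ERM has order $n^{-1}$, and regularization or robustification cannot improve this leading term \citep{lam2021}.
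The next term, of order $n^{-2}$, can be improved if a tuning parameter is chosen with knowledge of $P$ \citep{gotoh2021}.
Estimating that parameter does not preserve the guarantee, because the fluctuation of the estimate also contributes to the risk at order $n^{-2}$.
This leaves two questions.
Is there a learner, using only the data, that beats ERM for every distribution?
If so, which margins are possible?
To our knowledge, both have been open for general losses.

We answer the first question affirmatively for every smooth convex loss on a compact sample space, in every dimension.
One Newton step for an exponential penalty gives an estimator that is strictly better than ERM for all large $n$, uniformly on each compact set of nondegenerate distributions.
Its margin can be made to exceed any prescribed sequence of order $o(n^{-2})$.
If uniformity is not required, then for any constant $C$ there is a learner that eventually gains $C/n^2$ at each nondegenerate distribution.
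No learner has a gain of larger order at all of them.

Our main result answers the second question.
We associate an information $I(\nu)$ with each prior $\nu$ on distributions.
We then prove that a continuous margin $c(P)/n^2$ can be attained locally uniformly if and only if
\[\int c\,d\nu\le I(\nu)\qquad\text{for every compactly supported prior }\nu.\]
The necessity holds for all measurable learners, including randomized ones.
The sufficiency uses only learners that add a plug-in term of size $1/n$ to ERM.

Finally, we examine specific losses.
In logistic regression with discrete features, a positive $c$ exists in every dimension, whether or not the model is correct.
For Fenchel--Young losses, the criterion reduces to a family of Hardy inequalities on $\R^d$.
This reduction gives a distribution-free improvement of the sample mean with a sharp constant.
It also gives, in every dimension, a loss for which no positive $c$ exists.
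Hence the locally uniform margin $o(n^{-2})$ is the best that can be promised for a general loss.

\subsection{Related Work}
The closest work is that of \citet{gotoh2021}.
They show that a robust or an optimistic divergence-based perturbation beats ERM whenever a certain coefficient is nonzero, with an optimal gain of order $n^{-2}$.
The sign and size of their tuning parameter depend on $P$, and they point out that it can be difficult to estimate.
\citet{anderson2022} give conditions on $P$ under which a small amount of robustification helps.
\citet{lam2021} rules out first-order improvements for a broad class of perturbations, while \citet{lam2026} obtain such improvements from side information about $P$.
For kernel means, \citet{muandet2016} prove an improvement with oracle tuning or over restricted classes of distributions, and show that data-driven tuning is at most $O(n^{-3/2})$ worse than ERM.
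Our learners need neither oracle tuning nor side information, and our impossibility results are not confined to a class of perturbations.

In finite-dimensional parametric models, second-order improvement is a classical subject.
Its connection with differential inequalities and Fisher information is developed by \citet{brown1971,brown1979}, \citet{levit1980,levit1985}, \citet{bickel1981}, \citet{ghosh1981}, and \citet{hartigan2012}.
\citet{albert2025} obtain second-order improvements for parametric plug-in decisions.
Our characterization is a nonparametric counterpart of this theory.
The new difficulty is that $P$ ranges over an infinite-dimensional set, whereas the loss singles out only $d$ directions at each $P$.
These directions need not be tangent to any $d$-dimensional model, so the elliptic methods of the parametric theory do not apply.

We borrow several techniques.
Corrections of size $1/n$ appear in \citet{ghosh1981}.
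A plug-in correction through the inverse empirical Hessian is used by \citet{xie2024}, at the scale $n^{-1/2}$, to remove the bias of a Wasserstein robust estimator.
Our definition of $I(\nu)$ is modeled on the variational definition of Fisher information in \citet{huber1964}.
The integration by parts against a prior follows the van Trees argument \citep{gill1995}, and our non-uniform construction resembles the estimator of Hodges \citep{lecam1953}.

\subsection{Organization of this Paper}
Section~\ref{sec:problem} sets up the problem and computes the gain of a plug-in adjustment.
Section~\ref{sec:universal} constructs estimators that beat ERM for every distribution and finds the optimal order of the improvement.
Section~\ref{sec:attainable} characterizes the attainable gains, and Section~\ref{sec:models} treats specific losses.
Section~\ref{sec:discussion} discusses the scope of the results.
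All proofs are in Appendix~\ref{app}.

\section{ERM Problem}\label{sec:problem}
This section defines the gain of a learner over ERM and evaluates it for a class of adjusted estimators.

\subsection{Problem Formulation}
We write $Pf=\int f\,dP$, denote the Euclidean norm by $|\cdot|$, and take all derivatives of $\ell$ with respect to $\theta$.
The following assumption is in force throughout.

\begin{assumption}\label{ass:loss}
The sample space $\cZ$ is a compact metric space, and the loss satisfies:
\begin{itemize}
\item[a.] $\ell$ is continuous on $\R^d\times\cZ$ and convex in $\theta$.
\item[b.] There is an open set $\Theta\subset\R^d$ such that the derivatives of $\ell$ up to order four exist and are continuous on $\Theta\times\cZ$.
\end{itemize}
\end{assumption}

Linear, logistic, and Poisson regression with bounded data satisfy Assumption~\ref{ass:loss} with $\Theta=\R^d$.
No model is assumed to be correct.

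Let $\cP$ be the set of probability measures on $\cZ$ with the weak topology, which is compact and metrizable.
We call $P$ \emph{regular} if $R_P$ has a minimizer $\theta_P\in\Theta$ with $H_P:=\nabla^2R_P(\theta_P)\succ0$.
This minimizer is unique by convexity.
We denote the set of regular distributions by $\cO$, and for $P\in\cO$ we put
\[\psi_P(z)=-\nabla\ell(\theta_P,z),\qquad
\Sigma_P=P\left[\psi_P\psi_P^\top\right],\qquad
b_P=P\left[\nabla^2\ell(\theta_P,\cdot)H_P^{-1}\psi_P\right].\]
Note that $P\psi_P=0$.
We call $P$ \emph{nondegenerate} if it is regular and $\Sigma_P\succ0$.
Weak convergence of $P$ implies locally uniform convergence of $\nabla R_P$ and $\nabla^2R_P$ on $\Theta$.
Therefore $\cO$ is open, and $\theta_P,H_P,\Sigma_P,b_P$ are continuous on it.

Let $\Pn$ be the empirical distribution.
The ERM estimator $\erm$ is a measurable minimizer of $R_{\Pn}$ over the ball $|\theta|\le r_n$.
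Here $r_n\to\infty$ slowly enough that $|\ell|$ is bounded by a polynomial in $n$ on $\{|\theta|\le r_n+1\}\times\cZ$.
The ball serves only to keep the risk finite: under a regular $P$, the estimator $\erm$ is the unconstrained minimizer except with exponentially small probability.

A \emph{learner} is a sequence of measurable, possibly randomized, maps $\lrn:\cZ^n\to\R^d$.
It may depend on $\ell$ and $\cZ$, but not on $P$.
Its \emph{gain} is
\begin{equation}\label{eq:gain}
\Delta_n(\lrn,P)=n^2\left\{\E_P\left[R_P(\erm)\right]-\E_P\left[R_P(\lrn)\right]\right\}\in[-\infty,\infty).
\end{equation}
The learner beats ERM at $P$ exactly when this number is positive.

\subsection{Gain of an Adjusted Estimator}
\begin{definition}[Adjusted Estimator]\label{def:adjust}
An adjustment is a map $g:\cO\to\R^d$ of the form
\[g(P)=\gamma\left(Pf(\theta_P,\cdot)\right),\]
where $\gamma:\R^m\to\R^d$ is bounded and smooth, and $f:\Theta\times\cZ\to\R^m$ is continuous together with its first two derivatives in $\theta$.
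The linear space of all adjustments is denoted by $\cG$.
The adjusted estimator is $\theta_n^g=\erm+g(\Pn)/n$, with the convention $g(\Pn)=0$ if $\Pn\notin\cO$.
\end{definition}

Any smooth function of $\theta_P$, $H_P^{-1}$, and finitely many such integrals agrees with an adjustment near a given compact subset of $\cO$.

We differentiate adjustments by reweighting $P$ with a coordinate of $\psi_P$:
\[D_jg(P)=\frac{d}{dt}\,g\left((1+t\psi_{P,j})P\right)\Big|_{t=0},\qquad \dv g=\sum_{j=1}^dD_jg_j.\]
The operators $D_j$ obey the product and chain rules.
By the implicit function theorem, $D_j\theta_P=H_P^{-1}\Sigma_Pe_j$, where $e_j$ is the $j$th coordinate vector.

\begin{proposition}[Gain of an Adjustment]\label{prop:gain}
For $g\in\cG$, define
\begin{equation}\label{eq:Gamma}
\Gamma g(P)=b_P^\top g(P)-\dv g(P)-\tfrac12\,g(P)^\top H_P\,g(P).
\end{equation}
Then $\Gamma g$ is continuous, and $\Delta_n(\theta_n^g,P)=\Gamma g(P)+O(n^{-1/2})$ uniformly on compact subsets of $\cO$.
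\end{proposition}

The term $\dv g$ in Proposition~\ref{prop:gain} is the effect of evaluating $g$ at $\Pn$ in place of $P$.
It is the reason why a guarantee for oracle tuning does not carry over to estimated tuning.

\section{Improvement for Every Distribution}\label{sec:universal}
In this section, we first give an explicit estimator that beats ERM, and then we determine the best order of improvement among all learners.

\subsection{Definition and Strict Improvement}
\begin{definition}[Exponentially Adjusted Estimator]\label{def:exp}
For $L\ge1$, let
\[\theta_n^{L}=\erm-\frac1n\exp\left(Le_1^\top\erm-L^2\right)H_{\Pn}^{-1}e_1\]
if $\Pn\in\cO$ and the subtracted term has norm at most one, and let $\theta_n^L=\erm$ otherwise.
\end{definition}

This is a Newton step from $\erm$, taken with the unpenalized Hessian, for the penalty $\exp(Le_1^\top\theta-L^2)/(Ln)$.
The curvature of a penalty reduces variance, whereas its slope may help or harm.
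For the exponential penalty, the curvature is $L$ times the slope.

\begin{theorem}[Strict Improvement]\label{thm:strict}
Put $\rho_P=\exp(Le_1^\top\theta_P-L^2)$ and $\sigma_P^2=e_1^\top H_P^{-1}\Sigma_PH_P^{-1}e_1$.
For every compact $K\subset\cO$, there are constants $C$ and $n_0$ such that
\begin{equation}\label{eq:strict}
\left|\Delta_n(\theta_n^L,P)-L\sigma_P^2\rho_P\right|\le C\rho_P
\qquad\text{for }P\in K,\ n\ge n_0,\ 1\le L\le n^{1/4}.
\end{equation}
In particular, if $L_n\to\infty$ and $L_n\le n^{1/4}$, then for every compact set $K$ of nondegenerate distributions,
\[\inf_{P\in K}\Delta_n(\theta_n^{L_n},P)\ge e^{-2L_n^2}\qquad\text{for all large }n.\]
\end{theorem}

Theorem~\ref{thm:strict} shows that one learner beats ERM at every nondegenerate distribution.
Given any positive sequence $a_n\to0$, a sufficiently slow choice of $L_n$ lowers the expected loss by at least $a_n/n^2$.
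If $K$ is fixed in advance, a large constant $L$ lowers it by a constant multiple of $n^{-2}$ throughout $K$.

\subsection{Optimal Order of the Improvement}
When $\Sigma_P=0$, ERM returns $\theta_P$ exactly, except with exponentially small probability, so there is nothing to gain.
The next theorem covers all other regular distributions.

\begin{theorem}[Optimal Order]\label{thm:order}
The following statements hold.
\begin{itemize}
\item[a.] For every continuous $c:\cO\to\R$, there is a learner such that
\[\liminf_{n\to\infty}\Delta_n(\lrn,P)>c(P)\qquad\text{for every }P\in\cO\text{ with }\Sigma_P\ne0.\]
\item[b.] For every learner, the set of $P$ with $\liminf_n\Delta_n(\lrn,P)<\infty$ is dense in $\cO$.
\end{itemize}
\end{theorem}

Since the nondegenerate distributions form an open set, Theorem~\ref{thm:order} identifies $n^{-2}$ as the exact order of the best improvement that holds at all of them.
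Like the estimator of Hodges, the learner in part a may lose to ERM on a set of distributions that moves with $n$.
The next section excludes this behavior by requiring local uniformity.

\section{Characterization of the Attainable Gains}\label{sec:attainable}
This section describes all gains of order $n^{-2}$ that can be achieved locally uniformly.

\begin{definition}[Attainable Gain]
A continuous function $c:\cO\to\R$ is attainable if there is a learner such that
\begin{equation}\label{eq:attain}
\liminf_{n\to\infty}\ \inf_{P\in K}\left\{\Delta_n(\lrn,P)-c(P)\right\}\ge0\qquad\text{for every compact }K\subset\cO.
\end{equation}
\end{definition}

If the loss is strongly convex and $\Theta=\R^d$, then $\cO=\cP$, and \eqref{eq:attain} is uniform over all distributions on $\cZ$.

\subsection{Information of a Prior}
By a \emph{prior} we mean a Borel probability measure $\nu$ with compact support in $\cO$.
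Its \emph{information} is
\begin{equation}\label{eq:info}
I(\nu)=\sup_{g\in\cG}\int\Gamma g\,d\nu\in[0,\infty].
\end{equation}
If $I(\nu)<\infty$, then scaling $g$ shows that the linear part of $\int\Gamma g\,d\nu$ is bounded with respect to the seminorm $(\int g^\top H_Pg\,d\nu)^{1/2}$.
The Riesz theorem then gives a \emph{score} $s\in L^2(\nu;\R^d)$ such that
\begin{equation}\label{eq:score}
\int\left(b_P^\top g-\dv g\right)d\nu=\int s^\top g\,d\nu\quad\text{for all }g\in\cG,
\qquad I(\nu)=\frac12\int s^\top H_P^{-1}s\,d\nu.
\end{equation}
Thus $I(\nu)$ is a Fisher information of $\nu$ in the directions $D_1,\dots,D_d$.
Although it is defined through smooth adjustments, it bounds the average gain of every learner.

\begin{theorem}[Average Gain]\label{thm:bayes}
For every prior $\nu$,
\[\lim_{n\to\infty}\ \sup_{\lrn}\int\Delta_n(\lrn,P)\,d\nu(P)=I(\nu),\]
where the supremum is over all learners.
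\end{theorem}

The prior in Theorem~\ref{thm:bayes} need not have a density or be supported on a finite-dimensional family.
This generality is needed below, where the prior comes from a separation argument and we have no control over its form.

\subsection{Necessary and Sufficient Condition}
We now state the main result.

\begin{theorem}[Attainable Gains]\label{thm:main}
For a continuous function $c:\cO\to\R$, the following statements are equivalent.
\begin{itemize}
\item[a.] The function $c$ is attainable.
\item[b.] The inequality $\int c\,d\nu\le I(\nu)$ holds for every prior $\nu$.
\item[c.] For every compact $K\subset\cO$ and $\varepsilon>0$, some $g\in\cG$ satisfies $\Gamma g\ge c-\varepsilon$ on $K$.
\item[d.] There is a deterministic sequence $g_n\in\cG$ such that $\theta_n^{g_n}$ satisfies \eqref{eq:attain}.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:main}, any continuous locally uniform gain achieved by regularization, robustification, cross-validation, or any other method is also achieved by plug-in adjustments.
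The same argument gives the exact constant in the best guaranteed improvement over a class of distributions.

\begin{corollary}[Guaranteed Gain]\label{cor:minimax}
For every nonempty compact $K\subset\cO$,
\[\lim_{n\to\infty}\ \sup_{\lrn}\ \inf_{P\in K}\Delta_n(\lrn,P)=\inf\left\{I(\nu):\nu(K)=1\right\}.\]
\end{corollary}

\section{Attainable Gains for Specific Losses}\label{sec:models}
In this section, we ask when a positive gain is attainable.
For the Gaussian mean, the classical answer is $d\ge3$.
For general losses, the dimension alone does not decide the question.

\subsection{Logistic Regression}
Suppose that the features $x$ take finitely many values and the labels are $y\in\{-1,1\}$.
We take $z=yx$ as the observation, so that $\cZ\subset\R^d$ is finite.
Let $\ell(\theta,z)=\phi(\theta^\top z)$, where $\phi\in C^4(\R)$ and $0<\phi''\le-\phi'$.
This covers the logistic loss $\phi(t)=\log(1+e^{-t})$ and the exponential loss $\phi(t)=e^{-t}$.

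\begin{proposition}[Gain in Logistic Regression]\label{prop:logistic}
Fix $\omega\ne0$ with $|\omega^\top z|\le1$ on $\cZ$, and put
\[\cZ_+=\{z\in\cZ:\omega^\top z>0\},\qquad \pi(P)=\prod_{z\in\cZ_+}P(\{z\}),\qquad g(P)=-\tfrac12\pi(P)P(\cZ_+)\,\omega.\]
Then $\Gamma g(P)\ge\frac18\pi(P)\,\omega^\top H_P\,\omega$ for every $P\in\cO$.
\end{proposition}

Hence, for every $d\ge1$, one fixed adjustment attains a gain that is nonnegative on $\cO$ and positive at every regular distribution with full support.

\subsection{Fenchel--Young Losses}
Let $\cZ\subset\R^d$ be compact and let $\ell(\theta,z)=F(\theta)-\theta^\top z$, where $F$ is convex on $\R^d$ and $C^4$ on $\Theta$.
Up to a term free of $\theta$, this is a Fenchel--Young loss \citep{blondel2020}.
Examples are mean estimation and maximum likelihood in a possibly misspecified exponential family.

Let $\mu_P$ be the mean of $P$.
For these losses, $\psi_P(z)=z-\mu_P$, $\Sigma_P$ is the covariance matrix of $P$, and $b_P=0$.
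For $t\in\R^d$, let $P_t$ be the distribution with $dP_t\propto e^{t^\top z}dP$, and put $T_P=\{t:P_t\in\cO\}$.

\begin{theorem}[Reduction to Exponential Families]\label{thm:fy}
For a Fenchel--Young loss, a continuous function $c$ is attainable if and only if
\begin{equation}\label{eq:hardy}
\int c(P_t)\varphi(t)^2\,dt\le2\int\nabla\varphi(t)^\top H_{P_t}^{-1}\nabla\varphi(t)\,dt
\end{equation}
for every $P\in\cP$ and every $\varphi\in C_c^\infty(T_P)$.
\end{theorem}

Each inequality \eqref{eq:hardy} concerns a single $d$-parameter family.
Theorem~\ref{thm:fy} says that the learner pays nothing, at order $n^{-2}$, for not knowing which of these families contains the data-generating distribution.

For mean estimation, we use the sharp Sobolev inequality of \citet{aubin1976} and \citet{talenti1976}.
For $d\ge3$, it states that the infimum of $\int|\nabla\varphi|^2$ over $\varphi\in C_c^\infty(\R^d)$ with $\int|\varphi|^{2d/(d-2)}=1$ equals $S_d=d(d-2)|\mathbb{S}^d|^{2/d}/4$.
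Here $|\mathbb{S}^d|$ is the area of the unit sphere in $\R^{d+1}$.

\begin{corollary}[Sharp Constant in Mean Estimation]\label{cor:mean}
Let $d\ge3$, and let $q$ be a continuous probability density on $\R^d$.
There is a learner such that, uniformly over all distributions $P$ on $\cZ$,
\[\E_P|\lrn-\mu_P|^2\le\frac{\tr\Sigma_P}{n}-\frac{4S_d\left(q(\mu_P)\det\Sigma_P\right)^{2/d}}{n^2}+o(n^{-2}).\]
If $\cZ$ is not contained in an affine hyperplane, no constant larger than $4S_d$ is valid for every $q$.
\end{corollary}

Our last example is classification with $d+1$ classes and no features, coded as $\cZ=\{0,e_1,\dots,e_d\}$.
For $\alpha\ge1$, the $\alpha$-entmax loss \citep{peters2019,blondel2020} is given by
\[F(\theta)=\max_p\left\{\sum_{l=1}^d\theta_lp_l-\Omega_\alpha(p)\right\},\qquad
\Omega_\alpha(p)=\sum_{l=0}^d\frac{p_l^\alpha-p_l}{\alpha(\alpha-1)},\qquad
\Omega_1(p)=\sum_{l=0}^dp_l\log p_l,\]
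where $p=(p_0,\dots,p_d)$ ranges over the probability simplex.
The cases $\alpha=1$ and $\alpha=2$ are the softmax and sparsemax losses.
We let $\Theta$ be the set of $\theta$ whose maximizer has positive entries, so that $\cO$ is the open simplex.

\begin{corollary}[Gain for the Entmax Losses]\label{cor:entmax}
For the $\alpha$-entmax loss, an everywhere positive gain is attainable if $\alpha<2$, or if $\alpha=2$ and $d\ge3$.
In all other cases, the only nonnegative attainable gain is zero.
\end{corollary}

The case $\alpha>2$ shows that, in every dimension, the locally uniform margin $a_n/n^2$ provided by Theorem~\ref{thm:strict} cannot in general be raised to $c(P)/n^2$ by any learner.

\section{Discussion}\label{sec:discussion}
For smooth convex losses, ERM can be beaten at every nondegenerate distribution by a learner that uses only the data.
The best order of the improvement is $n^{-2}$.
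The locally uniform improvements of that order are exactly those permitted by the information $I(\nu)$, and plug-in adjustments attain all of them.

The results have limits.
They are asymptotic in $n$ for a fixed dimension, and they require a compact sample space and a loss that is smooth near the optimum.
The estimators in Theorem~\ref{thm:strict} and Proposition~\ref{prop:logistic} are explicit, but their gains may be numerically very small.
The learners in Theorems~\ref{thm:order} and~\ref{thm:main} come from existence arguments, and we make no claim about their computational cost.
The general theorems apply to logistic regression with continuous features, but we have not determined whether a positive function satisfies the criterion of Theorem~\ref{thm:main} in that case.

\appendix
\section{Proof}\label{app}

\subsection{Preliminary Expansions}\label{app:prelim}
Fix a compact set $K\subset\cO$.
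Choose $\lambda>0$ with $H_P\succeq2\lambda I$ on $K$.
Choose $\delta>0$ so small that, for every $P\in K$, the closed ball of radius $2\delta$ around $\theta_P$ lies in $\Theta$ and
\[\|\nabla^2\ell(\theta,z)-\nabla^2\ell(\theta_P,z)\|\le\lambda/2\]
for all $\theta$ in this ball and all $z$.
Any smaller $\delta$ also works.
The derivatives of $\ell$ up to order four are bounded on the union of these balls.

We drop the subscript $P$ from $H,\Sigma,b,\psi$ when no confusion can arise, and we set
\[\bar\psi=\Pn\psi,\qquad \bar H=\Pn\nabla^2\ell(\theta_P,\cdot),\qquad u=\erm-\theta_P,\]
\[E_n=\left\{\|\bar H-H\|\le\lambda/2,\ |\bar\psi|<\lambda\delta\right\}.\]
Constants $C$ below do not depend on $n$ or on $P\in K$.
By Hoeffding's inequality, $E_n^c$ has probability at most $Ce^{-n/C}$.
Hence any quantity bounded by a polynomial in $n$ contributes $O(e^{-n/C})$ to an expectation over $E_n^c$.

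We write $X=O_*(a_n)$ if $(\E_P[|X|^k\one_{E_n}])^{1/k}\le C_ka_n$ for all $k\ge1$, all $P\in K$, and all large $n$.
These orders multiply, by H\"older's inequality.
A centered empirical mean of a bounded function is $O_*(n^{-1/2})$, and this bound holds even without the indicator.

For $g$ as in Definition~\ref{def:adjust}, define the influence function
\[\dot g_P(z)=\gamma'(Pf)\left\{f(\theta_P,z)-Pf+(P\partial_\theta f)H^{-1}\psi(z)\right\},\]
where $f$ and its Jacobian $\partial_\theta f$ are evaluated at $\theta_P$.
Then $P\dot g_P=0$, and the chain rule gives $D_jg=P[\dot g_P\psi_j]$.
Thus
\begin{equation}\label{eq:div}
\dv g(P)=P\left[\psi^\top\dot g_P\right].
\end{equation}

\begin{lemma}\label{lem:expand}
For large $n$, on the event $E_n$ we have $\Pn\in\cO$, $\erm=\theta_{\Pn}$, $H_{\Pn}\succeq\lambda I$, and $|u|\le|\bar\psi|/\lambda<\delta$. Moreover,
\begin{align}
u&=H^{-1}\bar\psi+O_*(n^{-1}),\label{eq:u}\\
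\nabla R_P(\erm)&=\bar\psi-(\bar H-H)H^{-1}\bar\psi+O_*(n^{-3/2}),\label{eq:grad}\\
g(\Pn)&=g(P)+\Pn\dot g_P+O_*(n^{-1})\qquad\text{for each }g\in\cG.\label{eq:g}
\end{align}
\end{lemma}
\begin{proof}
On $E_n$, we have $\nabla^2R_{\Pn}\succeq\lambda I$ on the ball of radius $\delta$ around $\theta_P$.
At distance $r\le\delta$ from $\theta_P$, the radial derivative of $R_{\Pn}$ is therefore at least $\lambda r-|\bar\psi|$.
So the minimizer over this ball is within distance $|\bar\psi|/\lambda<\delta$ of $\theta_P$.
By convexity it is the unique global minimizer, and it equals $\erm$ once $r_n$ is large.
In particular, $u=O_*(n^{-1/2})$.

Expanding $\nabla R_{\Pn}(\erm)=0$ gives $\bar\psi=Hu+(\bar H-H)u+O(|u|^2)$, which proves \eqref{eq:u}.
Next,
\[\nabla R_P(\erm)=(P-\Pn)\nabla\ell(\erm,\cdot)
=\bar\psi-(\bar H-H)u+\tfrac12(P-\Pn)\nabla^3\ell(\theta_P,\cdot)[u,u]+O(|u|^3).\]
The last two terms are $O_*(n^{-3/2})$, so \eqref{eq:grad} follows from \eqref{eq:u}.
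Finally,
\[\Pn f(\erm,\cdot)=\Pn f(\theta_P,\cdot)+(P\partial_\theta f)u+O_*(n^{-1}),\]
and a Taylor expansion of $\gamma$ gives \eqref{eq:g}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gain}}
\begin{proof}
Continuity follows from \eqref{eq:div}.
Since $g$ is bounded, Taylor's formula and Lemma~\ref{lem:expand} give
\[n^2\left\{R_P(\erm)-R_P(\theta_n^g)\right\}=-n\,g(\Pn)^\top\nabla R_P(\erm)-\tfrac12g(P)^\top Hg(P)+O_*(n^{-1/2}).\]
By \eqref{eq:grad} and \eqref{eq:g},
\[g(\Pn)^\top\nabla R_P(\erm)=g(P)^\top\bar\psi-g(P)^\top(\bar H-H)H^{-1}\bar\psi+(\Pn\dot g_P)^\top\bar\psi+O_*(n^{-3/2}).\]
The first three terms on the right have expectations $0$, $-b^\top g(P)/n$, and $\dv g(P)/n$.
For large $n$, both estimators have norm at most $r_n+1$, so $E_n^c$ contributes an exponentially small amount.
\end{proof}

We will use the following consequence twice.
Since $\cO$ is open in a compact metrizable space, there are compact sets $K_1\subset K_2\subset\cdots\subset\cO$ such that every compact subset of $\cO$ lies in one of them.

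\begin{lemma}\label{lem:diag}
For any $g^{(1)},g^{(2)},\ldots\in\cG$, there are integers $m_n\to\infty$ such that, with $g_n=g^{(m_n)}$, the difference $\Delta_n(\theta_n^{g_n},P)-\Gamma g_n(P)$ tends to zero uniformly on compact subsets of $\cO$.
\end{lemma}
\begin{proof}
Choose $N_1<N_2<\cdots$ such that the error in Proposition~\ref{prop:gain} for $g^{(m)}$ is at most $1/m$ on $K_m$ whenever $n\ge N_m$.
Put $m_n=m$ for $N_m\le n<N_{m+1}$, and $m_n=1$ for $n<N_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strict}}
\begin{proof}
All bounds in this proof are uniform in $1\le L\le n^{1/4}$.
Put $v=H^{-1}e_1$, $\widehat v=H_{\Pn}^{-1}e_1$, and $x=Le_1^\top u$.
On $E_n$, the vector $\widehat v$ is bounded, and so is
\[\rho_Pe^x=\exp(Le_1^\top\erm-L^2)\le\exp(|\erm|^2/4).\]
For large $n$, we therefore have $\theta_n^L=\erm-\rho_Pe^x\widehat v/n$ on $E_n$.

Since $|x|\le\sqrt n|\bar\psi|/\lambda$, Hoeffding's inequality gives $e^{|x|}=O_*(1)$.
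Taylor's formula and the bound $(\rho_Pe^x)^2\le C\rho_Pe^{|x|}$ then yield
\begin{equation}\label{eq:step}
n^2\left\{R_P(\erm)-R_P(\theta_n^L)\right\}=\rho_P\left\{n\,e^x\,\widehat v^\top\nabla R_P(\erm)+O_*(1)\right\}.
\end{equation}
We have $\widehat v=v+O_*(n^{-1/2})$ and $|e^x-1-x|\le x^2e^{|x|}$.
Together with \eqref{eq:u} and \eqref{eq:grad}, these give
\[\widehat v^\top\nabla R_P(\erm)=v^\top\bar\psi+O_*(n^{-1}),\qquad e^x=1+Lv^\top\bar\psi+O_*(L^2/n).\]
As $L^2\le\sqrt n$, the product of these two expressions is $v^\top\bar\psi+L(v^\top\bar\psi)^2+O_*(n^{-1})$.
Its first two terms have expectations $0$ and $L\sigma_P^2/n$.
Taking expectations in \eqref{eq:step}, we obtain
\[\Delta_n(\theta_n^L,P)=\rho_P\left(L\sigma_P^2+O(1)\right)+O(e^{-n/C}).\]
The last term is $O(\rho_P)$ because $\rho_P\ge e^{-C\sqrt n}$. This proves \eqref{eq:strict}.

If $K$ consists of nondegenerate distributions, then $\inf_K\sigma_P^2>0$.
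For large $L$, we then have $L\sigma_P^2-C\ge1$ and $\rho_P\ge e^{-2L^2}$ on $K$, which gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}
\begin{proof}
\textbf{a.}
Let $Q\in\cO$ satisfy $\Sigma_Q\ne0$.
Take an adjustment equal to $-A(\theta_P-\theta_Q)$ for $P$ near $Q$, where $A>0$.
It satisfies $\Gamma g(Q)=A\tr(H_Q^{-1}\Sigma_Q)$, which exceeds $c(Q)$ for large $A$.
By continuity, $\Gamma g>c$ on a neighborhood of $Q$.

The weak topology has a base of sets $\{\zeta>0\}$, where $\zeta\ge0$ is a bounded smooth function of finitely many integrals of continuous functions.
By the Lindel\"of property, there are such functions $\zeta_1,\zeta_2,\dots$ and adjustments $h_1,h_2,\dots$ with two properties: the sets $\{\zeta_j>0\}$ cover $\{P\in\cO:\Sigma_P\ne0\}$, and $\Gamma h_j>c$ on $\cO\cap\{\zeta_j>0\}$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
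\[g^{(m)}=\sum_{j=1}^m\chi(m\zeta_j)\prod_{i<j}\left(1-\chi(m\zeta_i)\right)h_j\in\cG.\]
Fix $P\in\cO$ with $\Sigma_P\ne0$, and let $j$ be the first index with $\zeta_j(P)>0$.
If $m\ge j$ and $m\zeta_j(P)>2$, then $g^{(m)}=h_j$ on a neighborhood of $P$.
Hence $\Gamma g^{(m)}(P)=\Gamma h_j(P)>c(P)$ for all large $m$.
Lemma~\ref{lem:diag} supplies the learner.

\textbf{b.}
We use Theorem~\ref{thm:bayes}, whose proof does not depend on the present result.
Suppose that $\Delta_n(\lrn,P)\to\infty$ for all $P$ in a nonempty open set $U\subset\cO$.
The set $U$ contains a distribution with finite support $S$.
Let $V$ be the set of distributions in $U$ with support exactly $S$.
It is a nonempty, relatively open subset of a simplex.

On $V$, the expected loss of ERM is a polynomial in the probabilities.
The expected loss of $\lrn$ is lower semicontinuous by Fatou's lemma, since $R_P\ge R_P(\theta_P)$.
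Thus the sets
\[\left\{P\in V:\Delta_n(\lrn,P)\ge0\text{ for all }n\ge N\right\},\qquad N=1,2,\dots,\]
are closed in $V$, and they cover $V$.
By Baire's theorem, one of them contains a relatively open ball.
Let $\nu$ have Lebesgue density $\varphi^2$, where $\varphi$ is smooth and compactly supported in this ball.

On $V$, the operators $D_j$ are $C^1$ vector fields. Integration by parts gives
\[\left|\int(b^\top g-\dv g)\,\varphi^2\right|\le C\int|g|\,|\varphi|\left(|\varphi|+|\nabla\varphi|\right)\le C'\|g\|_{L^2(\nu)},\]
so $I(\nu)<\infty$.
(If $S$ is a single point, then $\nu$ is a point mass, $b$ and $D_j$ vanish, and $I(\nu)=0$.)
On the other hand, Fatou's lemma gives $\int\Delta_n(\lrn,P)\,d\nu\to\infty$.
This contradicts Theorem~\ref{thm:bayes}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bayes}}
\begin{proof}
By Proposition~\ref{prop:gain} and \eqref{eq:info}, the lower limit is at least $I(\nu)$.
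It remains to bound the upper limit when $I(\nu)<\infty$.
Let $K$ be the support of $\nu$, and let $s$ be the score in \eqref{eq:score}.
Fix $\varepsilon\in(0,1/2)$.
In Section~\ref{app:prelim}, take $\delta$ so small that
\begin{equation}\label{eq:curv}
\nabla^2R_P(\theta)\succeq(1-\varepsilon)H_P\qquad\text{for }P\in K,\ |\theta-\theta_P|\le2\delta.
\end{equation}
We write $\E$ for the expectation over both $P\sim\nu$ and the sample, and $\|\cdot\|_2$ for the corresponding $L^2$ norm.
All error terms below are uniform over learners.

\textbf{Step 1: reduction to bounded learners.}
By \eqref{eq:curv} and convexity, $R_P(\theta)-R_P(\theta_P)\ge\lambda\delta|\theta-\theta_P|/2$ whenever $|\theta-\theta_P|\ge\delta$.
Hence there is $A\ge\sup_K|\theta_P|+\delta$ such that $R_P(\theta)\ge R_P(0)$ for all $|\theta|>A$ and $P\in K$.
Replacing every output of norm greater than $A$ by $0$ does not decrease the gain on $K$.
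By Jensen's inequality, neither does averaging over the learner's randomization.
We may thus assume that $\lrn$ is deterministic and $|\lrn|\le A$.

Put $h=(\lrn-\erm)\one\{|\erm|\le A\}$.
This is a function of the sample alone, it satisfies $|h|\le2A$, and $\lrn=\erm+h$ on $E_n$ for large $n$.

\textbf{Step 2: integration by parts.}
Define the matrix $M=I-H^{-1}(\bar H-H)$, which depends on $P$ and on the sample.
It is chosen so that \eqref{eq:grad} reads
\begin{equation}\label{eq:gradM}
\nabla R_P(\erm)=M^\top\bar\psi+O_*(n^{-3/2}).
\end{equation}
Let $D_jM$ denote its derivative in $P$ with the sample held fixed. We claim that
\begin{equation}\label{eq:ibp}
\E\left[(b-s)^\top Mh\right]=\E\Big[n\bar\psi^\top Mh+\sum_{j=1}^de_j^\top(D_jM)h\Big].
\end{equation}

First suppose that $h$ is replaced by $v\prod_{i=1}^nf_i(z_i)$, with $v\in\R^d$ and continuous $f_i$.
Then $g(P)=\E_P[Mh]$ is a polynomial in $H_P^{-1}$, $Pf_i$, and $P[f_i\nabla^2\ell(\theta_P,\cdot)]$.
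It therefore agrees near $K$ with an element of $\cG$.
Applying $D_j$ to the product measure $P^{\otimes n}$ inserts the factor $n\bar\psi_j$, so
\[\dv g(P)=\E_P\Big[n\bar\psi^\top Mh+\sum_je_j^\top(D_jM)h\Big].\]
For such $h$, the claim \eqref{eq:ibp} is the identity \eqref{eq:score}.
Linear combinations of these products are dense in $C(\cZ^n;\R^d)$, and hence in $L^2$ of the marginal law of the sample.
For fixed $n$, both sides of \eqref{eq:ibp} are continuous in $h$ for this $L^2$ norm, since $s\in L^2(\nu)$ and all other factors are bounded.
This proves \eqref{eq:ibp} in general.

\textbf{Step 3: cancellation of $b$.}
With derivatives of $\ell$ evaluated at $\theta_P$, we have
\[D_jH=P\left[\psi_j\nabla^2\ell\right]+(P\nabla^3\ell)[D_j\theta_P],\qquad D_j\bar H=(\Pn\nabla^3\ell)[D_j\theta_P].\]
Since $M=2I-H^{-1}\bar H$, it follows that
\[D_jM=H^{-1}(D_jH)H^{-1}\bar H-H^{-1}D_j\bar H=H^{-1}P\left[\psi_j\nabla^2\ell\right]+W_j,\]
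where $\E_P\|W_j\|^2\le C/n$.
Moreover, $\sum_je_j^\top H^{-1}P[\psi_j\nabla^2\ell]=b^\top$ and $\E_P\|M-I\|^2\le C/n$.
The terms $\E[b^\top h]$ on the two sides of \eqref{eq:ibp} therefore cancel.
The Cauchy--Schwarz inequality, together with $\|(M-I)^\top(b-s)\|_2\le Cn^{-1/2}$, gives
\begin{equation}\label{eq:key}
\left|n\,\E\left[\bar\psi^\top Mh\right]+\E\left[s^\top h\right]\right|\le Cn^{-1/2}\|h\|_2.
\end{equation}

\textbf{Step 4: the cost of moving away from ERM.}
On $E_n$, let
\[B=R_P(\erm+h)-R_P(\erm)-h^\top\nabla R_P(\erm).\]
If $|h|\le\delta$, then \eqref{eq:curv} gives $B\ge(1-\varepsilon)h^\top Hh/2$.
If $\delta<|h|\le2A$, then convexity along the segment gives $B\ge\lambda\delta|h|/2$.
In both cases, $B\ge\kappa|h|^2$ with $\kappa=\lambda\delta/(4A)$.

Combining \eqref{eq:gradM} with \eqref{eq:key} and discarding $E_n^c$, we obtain
\[\int\Delta_n(\lrn,P)\,d\nu\le\E\left[\one_{E_n}\left(n\,s^\top h-n^2B\right)\right]+Cn^{1/2}\|h\one_{E_n}\|_2+o(1).\]
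The middle term is at most $\varepsilon\kappa n^2\|h\one_{E_n}\|_2^2+C^2/(4\varepsilon\kappa n)$. Hence
\begin{equation}\label{eq:last}
\int\Delta_n(\lrn,P)\,d\nu\le\E\left[\one_{E_n}\left(n\,s^\top h-(1-\varepsilon)n^2B\right)\right]+o(1).
\end{equation}
If $|h|\le\delta$, completing the square bounds the expression in parentheses by
\[\frac{s^\top H^{-1}s}{2(1-\varepsilon)^2}.\]
If $|h|>\delta$, the same expression is at most
\[n|s||h|-\frac{\kappa n^2|h|^2}{2}\le\frac{|s|^2}{2\kappa}\,\one\left\{|s|>\kappa\delta n/2\right\},\]
and the expectation of the right side tends to zero because $s\in L^2(\nu)$.
By \eqref{eq:score}, the right side of \eqref{eq:last} is thus at most $(1-\varepsilon)^{-2}I(\nu)+o(1)$.
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\textbf{a implies b.}
Apply \eqref{eq:attain} on the support of $\nu$, integrate, and use Theorem~\ref{thm:bayes}.

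\textbf{b implies c.}
Consider the set
\[\mathcal C=\left\{a\in C(K):a\le\Gamma g\text{ on }K\text{ for some }g\in\cG\right\}.\]
It contains zero, and it is convex because $g\mapsto\Gamma g(P)$ is concave.
Statement c says that the restriction of $c$ to $K$ lies in the uniform closure of $\mathcal C$.
If it does not, the Hahn--Banach and Riesz theorems give a nonzero finite signed measure $\nu$ on $K$ with
\[\int c\,d\nu>\sup_{a\in\mathcal C}\int a\,d\nu.\]
The set $\mathcal C$ is closed under subtracting nonnegative continuous functions, so finiteness of the supremum forces $\nu\ge0$.
After normalization, $\nu$ is a prior supported in $K$ and the supremum equals $I(\nu)$.
This contradicts b.

\textbf{c implies d.}
Choose $g^{(m)}$ with $\Gamma g^{(m)}\ge c-1/m$ on $K_m$, and apply Lemma~\ref{lem:diag}.

\textbf{d implies a.}
This holds by definition.
\end{proof}

\subsection{Proof of Corollary \ref{cor:minimax}}
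\begin{proof}
An infimum over $K$ is at most any average over $K$, so Theorem~\ref{thm:bayes} gives the upper bound.
Conversely, let $c$ be a finite constant not exceeding $\inf\{I(\nu):\nu(K)=1\}$.
The proof that b implies c in Theorem~\ref{thm:main} uses only priors supported in $K$.
For each $\varepsilon>0$, it provides $g\in\cG$ with $\Gamma g\ge c-\varepsilon$ on $K$.
Proposition~\ref{prop:gain} then gives the lower bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:logistic}}
\begin{proof}
Write $p_z=P(\{z\})$, $a_z=-\phi'(\theta_P^\top z)>0$, $m=P(\cZ_+)$, and $D_\omega=\sum_j\omega_jD_j$.
Then $\psi(z)=a_zz$ and $D_\omega p_z=p_za_z\,\omega^\top z$. Also,
\[b=\sum_z\tau_za_zz,\qquad \tau_z=p_z\,\phi''(\theta_P^\top z)\,z^\top H^{-1}z.\]
Since $H\succeq p_z\phi''(\theta_P^\top z)zz^\top$, we have $0\le\tau_z\le1$. Consequently,
\[D_\omega\pi=\pi\sum_{z\in\cZ_+}a_z\,\omega^\top z\ge\pi\,b^\top\omega.\]
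Next, $P\psi=0$ gives $\sum_zp_za_z\,\omega^\top z=0$.
Using $\phi''\le-\phi'$ and $|\omega^\top z|\le1$, we obtain
\[D_\omega m=\sum_{z\in\cZ_+}p_za_z\,\omega^\top z=\frac12\sum_zp_za_z|\omega^\top z|\ge\frac12\,\omega^\top H\omega.\]
Since $0\le\pi,m\le1$, it follows that
\[\Gamma g=\frac m2\left(D_\omega\pi-\pi\,b^\top\omega\right)+\frac\pi2D_\omega m-\frac{\pi^2m^2}{8}\,\omega^\top H\omega\ge\frac\pi8\,\omega^\top H\omega.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:fy}}
\begin{proof}
We have $b_P=0$, $(P_t)_{t'}=P_{t+t'}$, and $D_jg(P_t)=\partial_{t_j}[g(P_t)]$.
We show that \eqref{eq:hardy} is equivalent to statement b of Theorem~\ref{thm:main}.

\textbf{Necessity.}
Normalize $\int\varphi^2=1$, and let $\nu$ be the law of $P_t$ when $t$ has density $\varphi^2$.
Integration by parts and completing the square give, for every $g\in\cG$,
\[\int\Gamma g\,d\nu=\int\left(2\varphi\nabla\varphi^\top g(P_t)-\tfrac12\varphi^2g(P_t)^\top H_{P_t}g(P_t)\right)dt
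\le2\int\nabla\varphi^\top H_{P_t}^{-1}\nabla\varphi\,dt.\]
Thus $\int c\,d\nu\le I(\nu)$ implies \eqref{eq:hardy}.

\textbf{Sufficiency.}
By mollification, \eqref{eq:hardy} extends to all $\varphi\in W^{1,2}(\R^d)$ with compact support in $T_P$.
Let $\nu$ be a prior with support $K$, finite information, and score $s$.
We will write $\nu$ as a mixture of priors on exponential families.
Take $\chi\in C_c^\infty(\R^d)$ with $\int\chi^2=1$.
Draw $P\sim\nu$ and, independently, $t$ with density $\chi^2$. Put
\[Q=P_{-t},\qquad S=s(P)+2\nabla\chi(t)/\chi(t).\]
The vector $S$ is square integrable, and it is a function of $(Q,t)$ because $P=Q_t$.

Let $a:\cP\to\R$ be a smooth function of finitely many integrals of continuous functions, and let $k\in C_c^\infty(\R^d;\R^d)$.
For fixed $t$, the map $g(P)=a(P_{-t})k(t)$ belongs to $\cG$, and $\dv g=-k(t)^\top\nabla_t[a(P_{-t})]$.
Apply \eqref{eq:score} to $g$, multiply by $\chi(t)^2$, and integrate by parts in $t$. The result is
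\[\E\left[a(Q)\left(\nabla\cdot k(t)+k(t)^\top S\right)\right]=0.\]
The functions $a$ are dense in $C(\cP)$ by the Stone--Weierstrass theorem.
Let $k$ run through a countable family that is dense in the $C^1$ norm on a ball containing the support of $\chi$.
We conclude that, for almost every $Q$, the conditional law $m_Q$ of $t$ given $Q$ satisfies
\[\nabla m_Q=S\,m_Q\quad\text{in the sense of distributions},\qquad S\in L^2(m_Q).\]

The measure $m_Q$ is supported in the compact set $\{t\in\operatorname{supp}\chi:Q_t\in K\}\subset T_Q$.
Its mollifications are bounded in $W^{1,1}$, so it has a density by the Rellich--Kondrachov theorem.
This density, also denoted by $m_Q$, belongs to $W^{1,1}$.
Letting $\eta\downarrow0$ in $\sqrt{m_Q+\eta}-\sqrt\eta$ shows that $\varphi=\sqrt{m_Q}$ belongs to $W^{1,2}$, with $\nabla\varphi=S\varphi/2$.

Apply \eqref{eq:hardy} to $Q$ and this $\varphi$, and average over $Q$:
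\[\int c\,d\nu\le\frac12\,\E\left[S^\top H_P^{-1}S\right]\le I(\nu)+2\sup_{P\in K}\|H_P^{-1}\|\int|\nabla\chi|^2.\]
The cross term vanishes because $P$ and $t$ are independent and $\int\chi\nabla\chi=0$.
Replacing $\chi(t)$ by $R^{-d/2}\chi(t/R)$ and letting $R\to\infty$ gives $\int c\,d\nu\le I(\nu)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:mean}}
\begin{proof}
Take $F(\theta)=|\theta|^2/2$.
Then $\cO=\cP$ is compact, $H_P=I$, the excess risk is $|\theta-\mu_P|^2/2$, and ERM is the sample mean for large $n$.
We must show that
\[c(P)=2S_d\,w(P)^{2/d},\qquad w(P)=q(\mu_P)\det\Sigma_P,\]
is attainable.

If $P$ is supported in an affine hyperplane, then $w(P_t)=0$ for all $t$.
Otherwise, $t\mapsto\mu_{P_t}$ is the gradient of the strictly convex function $\log\int e^{t^\top z}dP$.
It is a diffeomorphism onto its image, with Jacobian matrix $\Sigma_{P_t}$.
In both cases, $\int w(P_t)\,dt\le1$.
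The H\"older and Sobolev inequalities give
\[\int c(P_t)\varphi^2\,dt\le2S_d\left(\int|\varphi|^{2d/(d-2)}\right)^{(d-2)/d}\le2\int|\nabla\varphi|^2,\]
and Theorem~\ref{thm:fy} applies.

For sharpness, fix $P$ with $\Sigma_P\succ0$ and $\varphi\in C_c^\infty(\R^d)$ with $\int|\varphi|^{2d/(d-2)}=1$.
Let $q$ be the density of $\mu_{P_t}$ when $t$ has density $|\varphi|^{2d/(d-2)}$.
Then $q$ is continuous and $w(P_t)=|\varphi(t)|^{2d/(d-2)}$.
If $Cw^{2/d}$ is attainable, then \eqref{eq:hardy} gives $C\le2\int|\nabla\varphi|^2$.
A constant that is valid for every $q$ must therefore satisfy $C\le2S_d$, which corresponds to $4S_d$ in squared error.
\end{proof}

\subsection{Proof of Corollary \ref{cor:entmax}}
\begin{proof}
The open simplex is a single exponential family, with $p_l\propto e^{t_l}$ and $t_0=0$.
By convex duality, $H_P^{-1}$ is the Hessian of $\Omega_\alpha$ in the coordinates $(p_1,\dots,p_d)$.
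Extend $\varphi$ to a function of $(t_0,\dots,t_d)$ that is invariant under a common shift, so that $\partial_0\varphi=-\sum_{l\ge1}\partial_l\varphi$.
Then \eqref{eq:hardy} becomes
\begin{equation}\label{eq:entmax}
\int c\,\varphi^2\,dt\le2\,\mathcal E(\varphi),\qquad
\mathcal E(\varphi)=\int_{\R^d}\sum_{l=0}^dp_l^{\alpha-2}(\partial_l\varphi)^2\,dt.
\end{equation}
By mollification, \eqref{eq:entmax} extends to compactly supported Lipschitz functions.
If there are such functions $\varphi_R$ with $\varphi_R\to1$ pointwise and $\mathcal E(\varphi_R)\to0$, then Fatou's lemma shows that every attainable $c\ge0$ vanishes.

\textbf{Case $\alpha<2$.}
Put $a=p_1^{\alpha-2}$ and $r=\int_0^{p_1}x^{1-\alpha}(1-x)^{-1}dx$, which is finite and positive.
Since $\partial_1p_1=p_1(1-p_1)$, we have $\partial_1r=1/a$.
Integration by parts in $t_1$ gives
\[0\le\int a\left(\partial_1\varphi-\frac{\varphi}{2ar}\right)^2dt=\int a(\partial_1\varphi)^2\,dt-\int\frac{\varphi^2}{4ar^2}\,dt.\]
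Hence $c=1/(2ar^2)>0$ satisfies \eqref{eq:entmax}.

\textbf{Case $\alpha=2$.}
Here $\int|\nabla\varphi|^2\le\mathcal E(\varphi)\le(d+1)\int|\nabla\varphi|^2$.
If $d\ge3$, the function $c$ in the proof of Corollary~\ref{cor:mean}, with $q>0$, is positive and satisfies \eqref{eq:entmax}.
If $d\le2$, let $\varphi_R$ equal $1$ for $|t|\le R$, equal $0$ for $|t|\ge R^2$, and be affine in $\log|t|$ in between.
Then $\mathcal E(\varphi_R)\to0$.

\textbf{Case $\alpha>2$.}
Sort $t_0,\dots,t_d$ as $t_{(1)}\ge\dots\ge t_{(d+1)}$, and let $x_i=t_{(i)}-t_{(i+1)}$ for $1\le i\le d$.
With $\chi(x)=\min\{1,(2-x)_+\}$, define
\[\varphi_R=\prod_{i=1}^d\chi(x_i/R_i),\qquad R_i=R^{2^{d-i}}.\]
This function is Lipschitz, has compact support in $\R^d$, and tends to $1$ pointwise.

On each of the $(d+1)!$ regions with a fixed ordering, $(x_1,\dots,x_d)\in[0,\infty)^d$ are linear coordinates with Jacobian determinant $\pm1$.
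The derivative in $t_{(i)}$ is $\partial_{x_i}-\partial_{x_{i-1}}$, where $\partial_{x_0}=\partial_{x_{d+1}}=0$.
The corresponding probability is at most $e^{-(x_1+\dots+x_{i-1})}$. Therefore
\[\mathcal E(\varphi_R)\le C\sum_{i=1}^d\int_{[0,\infty)^d}e^{-(\alpha-2)(x_1+\dots+x_{i-1})}(\partial_{x_i}\varphi_R)^2\,dx
\le C'\sum_{i=1}^d\frac{R_{i+1}\cdots R_d}{R_i}=\frac{C'd}{R},\]
which tends to zero.
\end{proof}

\end{document}
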